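# A Sign-Test Proof of the Softmin Error Bound in Robust Situational Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust policy evaluation under context disturbances calls for a minimum over all contexts, which in practice is replaced by a softmin. Zhang et al. (2023, Theorem 3.1) bound the resulting error by way of a logsumexp operator and the entropy of a Boltzmann density. We prove their theorem without either object. Once the claimed bound is subtracted from the function being averaged, it remains only to check the sign of one integral, and $1+u\le e^u$ does this in one line. The proof needs no lemma. It also gives a smaller, asymptotically sharp constant, which can be computed from the robust Q-function alone.

## 1. Introduction

An agent often has to act under conditions that it cannot influence, such as demand for a product or the motion of nearby traffic. The robust situational Markov decision process (RS-MDP) of Zhang et al. (2023) calls these conditions *contexts* and lets an adversary choose the next context with probability $\beta$. The adversary's minimization is expensive on a large context space, so it is replaced by a Boltzmann-weighted average, the softmin. This average can expand distances (Littman, 1996), and its use therefore needs an error bound.

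The main theorem of Zhang et al. (2023) supplies one, with a constant that appears earlier in Pan et al. (2020). Their proof compares the minimum with a logsumexp, identifies the gap between the logsumexp and the softmin with an entropy, and then estimates that entropy.

However, to show that a weighted average is at most $h$, one does not need to evaluate it or normalize its weights. It suffices that the weighted deviations from $h$ have a nonpositive integral. We take $h$ to be exactly the bound that the Bellman recursion requires and check this sign directly.

Our contributions are the following:

- (Section 3.1) We prove the theorem of Zhang et al. (2023) in full by this sign test, with a smaller error term. Appendix A.1 contains the entire proof.
- (Section 3.2) We show that the same argument gives a constant that does not depend on the iterates or the temperature.

## 2. Problem Formulations

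An RS-MDP has states $s\in\mathcal S$, contexts $z\in\mathcal Z$, actions $a\in\mathcal A$, a reward $r$, a discount $\gamma\in(0,1)$ and a contamination level $\beta\in[0,1)$. Its nominal kernel is $\bar P(z'|z)P(s'|s,z,a)$. We fix a policy $\pi$, a temperature $\tau>0$ and an initial function $Q_0$.

Write $|A|=\int_A1\,dz$, where $dz$ may be Lebesgue measure, counting measure or any other measure on $\mathcal Z$. We use the conventions implicit in the original statement: $0<|\mathcal Z|<\infty$, the functions $r$ and $Q_0$ are bounded, and all integrands are measurable. Minima and maxima that are not attained are read as infima and suprema.

For bounded $f:\mathcal Z\to\mathbb R$ and $\epsilon>0$, define

$$
\mathrm{SoftMin}(f)=\frac{\int_{\mathcal Z}f e^{-f/\tau}\,dz}{\int_{\mathcal Z}e^{-f/\tau}\,dz},
\qquad
\mathcal C(f,\epsilon)=\{z: f(z)\le\min f+\epsilon\}.
\tag{1}
$$

Given a function $Q$, the value of moving to context $z'$ is

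$$
F^Q_{s,z,a}(z')=\mathbb E_{s'\sim P(\cdot|s,z,a),\;a'\sim\pi(\cdot|s',z')}\big[Q(s',z',a')\big].
$$

In this notation the robust Bellman operator and its smoothed version are

$$
\mathcal B^\pi_{\rm rob}Q(s,z,a)=r(s,z,a)+\gamma(1-\beta)\,\mathbb E_{\bar P(\cdot|z)}\big[F^Q_{s,z,a}\big]+\gamma\beta\min F^Q_{s,z,a},
\tag{2}
$$

$$
\mathcal B^\pi_{\tau}Q(s,z,a)=r(s,z,a)+\gamma(1-\beta)\,\mathbb E_{\bar P(\cdot|z)}\big[F^Q_{s,z,a}\big]+\gamma\beta\,\mathrm{SoftMin}\big(F^Q_{s,z,a}\big).
\tag{3}
$$

The robust Q-function $Q^\pi_{\rm rob}$ is the bounded fixed point of $\mathcal B^\pi_{\rm rob}$, and the smoothed iterates are $Q_{k+1}=\mathcal B^\pi_\tau Q_k$ for $k\ge0$. We abbreviate

$$
F^k=F^{Q_k},\qquad F^{\rm rob}=F^{Q^\pi_{\rm rob}},\qquad d_k=\|Q_k-Q^\pi_{\rm rob}\|_\infty .
$$

### 2.1. A Motivating Example

The following example shows what size of error to expect. It is not used in the proof.

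Take one state, one action, $\beta>0$, and $\mathcal Z=[0,1]$ with uniform context transitions. For a large number $L$, let the reward be $0$ on $[0,e^{-L}]$ and $\tau(L-\log L)$ elsewhere. The worst contexts then occupy a fraction $e^{-L}$ of the space, and

$$
\mathrm{SoftMin}(r)=\tau(L-\log L)\,\frac{(1-e^{-L})L}{1+(1-e^{-L})L}\;\sim\;\tau L\qquad(L\to\infty).
$$

Start from $Q_0=Q^\pi_{\rm rob}$. Every iterate equals $r$ plus a constant, so Equations (2) and (3) give

$$
d_t=\frac{\gamma\beta(1-\gamma^t)}{1-\gamma}\,\mathrm{SoftMin}(r).
\tag{4}
$$

Thus the softmin can miss the minimum by about $\tau L$ at every step. The next section shows that it cannot do much worse.

## 3. Error Bounds by a Sign Test

### 3.1. The Softmin Error Bound

**Theorem 3.1.** *Fix $\epsilon>0$ and an integer $t\ge0$. Let $L\ge0$ satisfy*

$$
e^{L}\,\big|\mathcal C(F^k_{s,z,a},\epsilon)\big|\ge|\mathcal Z|\qquad\text{for all } s,z,a\text{ and }0\le k<t.
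\tag{5}
$$

*Then*

$$
d_t\le\gamma^td_0+\frac{\gamma\beta(1-\gamma^t)}{1-\gamma}\,(\tau L+\epsilon).
\tag{6}
$$

*In particular, the bound of Zhang et al. (2023, Theorem 3.1) holds:*

$$
\|Q_t-Q^\pi_{\rm rob}\|_\infty\le\gamma^t\|Q_0-Q^\pi_{\rm rob}\|_\infty+\frac{\beta}{1-\gamma}\big(C_{\max}(\epsilon)\,\tau+\epsilon\big),
\tag{7}
$$

*where*

$$
C_{\max}(\epsilon)=\max_{s,z,a,k}\Big(|\mathcal Z|-1-\log\big|\mathcal C(F^k_{s,z,a},\epsilon)\big|\Big).
\tag{8}
$$

Appendix A.1 gives the proof. The idea is that, with $u=(f-h)/\tau$,

$$
\mathrm{SoftMin}(f)\le h\iff\int_{\mathcal Z}ue^{-u}\,dz\le0 .
$$

The integrand is at most $1-e^{-u}$. So the inequality holds as soon as $u\le-L$ on a fraction $e^{-L}$ of the contexts, whatever happens on the others.

The bound (6) replaces the term $|\mathcal Z|-1$ of Equation (8) by $\log|\mathcal Z|$. Like the softmin itself, it is therefore unaffected by rescaling the measure. By Equation (4), its two sides have ratio tending to $1$ in our example as $L\to\infty$, for every $t\ge1$.

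The index $k$ in Equation (8) runs over all iterates, including $Q_0$. Appendix A.2 treats the other possible readings.

### 3.2. A Constant Independent of the Iterates

The constant $C_{\max}(\epsilon)$ depends on $\tau$ through the iterates, so letting $\tau\to0$ in Equation (7) requires further control of it. The sign test removes this dependence.

**Corollary 3.2.** *The bound (6) also holds if condition (5) is replaced by*

$$
e^L\,\big|\mathcal C(F^{\rm rob}_{s,z,a},\epsilon)\big|\ge|\mathcal Z|\qquad\text{for all }s,z,a.
$$

This condition involves none of $\tau$, $t$ and $Q_0$. Whenever it holds for some finite $L$, we obtain

$$
\limsup_{\tau\to0}\;\limsup_{t\to\infty}\;d_t\le\frac{\gamma\beta\epsilon}{1-\gamma}.
$$

## 4. Related Works

**Softmax Bellman operators:** On a set of $n$ points, the gap $\tau\log n$ between softmin and minimum is classical and is usually derived from entropy (Azar et al., 2012; Meyn, 2023, Lemma A.5). Song et al. (2019) and Pan et al. (2019) bound the error of the corresponding value iteration. Pan et al. (2020, Theorems 1 and 2) treat continuous action spaces, with a constant of the form (8). The last step of our proof, summing a one-step error geometrically, is standard in this literature.

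The proof of Zhang et al. (2023) has two lemmas. Their Lemma A.1 estimates the logsumexp, and their Lemma A.2 derives the entropy identity and applies $-x\log x\le1-x$. With $x=e^{-u}$, this is the scalar inequality that we use. They apply it to the normalized Boltzmann density, and must then track the normalizer. We apply it to weights scaled by the desired bound. This choice removes the logsumexp and the entropy identity, and it is also the reason the constant improves.

**Gibbs measures:** Bounds on the mean energy of a Gibbs measure are well known outside reinforcement learning, and we do not claim the underlying single-function estimate as new. Restricting an exponential integral to a near-optimal set is a standard device (McSherry & Talwar, 2007; Maurer, 2025).

The closest argument we know is that of Beltrán & Hardy (2018, Lemma 2.2 and Section 3), which also leads to a logarithmic volume ratio. They compare partition functions at two temperatures by Jensen's inequality, bound one from above and the other from below, and let one temperature tend to infinity. The sign test rests on the same convexity of the exponential. It replaces these steps by the single line (10), with no Gibbs probability measure, second temperature or limit.

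## 5. Conclusions and Future Works

The softmin error bound for RS-MDPs follows from $1+u\le e^u$ and a geometric sum. The argument sharpens the bound and allows its constant to be read from $Q^\pi_{\rm rob}$. Like the original theorem, it concerns exact integrals. Since it works for any finite measure, a natural next step is to apply it to the sampled softmin used in practice.

## A. Proofs

### A.1. Proof of Theorem 3.1

*Proof.* Fix $0\le k<t$ and $(s,z,a)$, and put $f=F^k_{s,z,a}$ and $g=F^{\rm rob}_{s,z,a}$. By Equations (2) and (3),

$$
(Q_{k+1}-Q^\pi_{\rm rob})(s,z,a)=\gamma(1-\beta)\,\mathbb E_{\bar P(\cdot|z)}[f-g]+\gamma\beta\big(\mathrm{SoftMin}(f)-\min g\big).
\tag{9}
$$

We have $|f-g|\le d_k$ pointwise, so $\mathrm{SoftMin}(f)\ge\min f\ge\min g-d_k$. For the upper bound, set

$$
h=\min g+d_k+\epsilon+\tau L,\qquad u=(f-h)/\tau .
$$

On $A=\mathcal C(f,\epsilon)$ we have $f\le\min f+\epsilon\le\min g+d_k+\epsilon$, and hence $u\le-L$. By $u\le e^u-1$ and condition (5),

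$$
\int_{\mathcal Z}ue^{-u}\,dz\;\le\;\int_{\mathcal Z}(1-e^{-u})\,dz\;\le\;|\mathcal Z|-e^L|A|\;\le\;0 .
\tag{10}
$$

The left side is a positive multiple of $\int_{\mathcal Z}(f-h)e^{-f/\tau}dz$, so $\mathrm{SoftMin}(f)\le h$. Thus $|\mathrm{SoftMin}(f)-\min g|\le d_k+\tau L+\epsilon$, and Equation (9) gives

$$
d_{k+1}\le\gamma d_k+\gamma\beta(\tau L+\epsilon).
$$

Iterating proves (6).

For (7), we may assume that $C_{\max}(\epsilon)$ is finite. Each set $A=\mathcal C(F^k_{s,z,a},\epsilon)$ then satisfies

$$
e^{C_{\max}(\epsilon)}|A|\ge e^{|\mathcal Z|-1}\ge|\mathcal Z|\ge|A|>0 .
$$

So $L=C_{\max}(\epsilon)$ is nonnegative and satisfies (5). Since $\gamma(1-\gamma^t)\le1$, the bound (6) implies (7). $\square$

*Proof of Corollary 3.2.* Take $A=\mathcal C(g,\epsilon)$ in the proof of (6). On this set, too, $f\le g+d_k\le\min g+d_k+\epsilon$. $\square$

### A.2. Why the maximum includes $k=0$

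This subsection is not needed for Theorem 3.1. The statement in Zhang et al. (2023) puts no restriction on $k$, but their Equations (23)–(25) index the constants by $1\le k\le t$. The step from $Q_k$ to $Q_{k+1}$ smooths $F^k$, so the relevant range is $0\le k<t$. We settle the two readings that omit $k=0$.

**With only $1\le k\le t$, the bound (7) can fail.** Take $\beta>0$, one action, $\mathcal S=\{0,1\}$, and $\mathcal Z=[0,1]$ with uniform context transitions. Let the next state be $\chi(z)=\mathbf 1\{z>1/2\}$, and let $r=-\gamma\chi(z)+\gamma^2(1+\beta)/2$. Equation (2) shows that $Q^\pi_{\rm rob}=-\gamma\chi(z)$.

For $Q_0=s-\gamma\chi(z)$, Equation (3) makes $Q_1$ the constant $\kappa=\gamma^2\beta/(1+e^{\gamma/\tau})>0$. Hence $d_0=1$ and $d_1=\gamma+\kappa$. The maximum in (8) over $k=1$ alone is $0$, so (7) would fail at $t=1$ for small $\epsilon$.

**With all $k\ge1$, the bound (7) remains true.** Suppose the inequality in (5) holds for every $k\ge1$, and put $D=\gamma\beta(\tau L+\epsilon)/(1-\gamma)$. Theorem 3.1, started from $Q_1$, gives

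$$
d_j\le\gamma^{j-1}d_1+(1-\gamma^{j-1})D\qquad(j\ge1).
\tag{11}
$$

Since $\mathrm{SoftMin}\ge\min$, Equation (9) and induction give $Q_j-Q^\pi_{\rm rob}\ge-\gamma^jd_0$. Hence

$$
-\gamma^jd_0\le F^j_{s,z,a}-F^{\rm rob}_{s,z,a}\le D+\gamma^{j-1}d_1,
$$

and therefore

$$
\mathcal C(F^j_{s,z,a},\epsilon)\subseteq\mathcal C\big(F^{\rm rob}_{s,z,a},\;\epsilon+D+\gamma^jd_0+\gamma^{j-1}d_1\big).
$$

Apply Corollary 3.2 with $t=1$ and this larger tolerance, and let $j\to\infty$:

$$
d_1\le\gamma d_0+\gamma\beta(\tau L+\epsilon+D)=\gamma d_0+(1-\gamma+\gamma\beta)D\le\gamma d_0+D .
$$

Substituting into (11) gives $d_t\le\gamma^td_0+D$. Taking $L=C_{\max}(\epsilon)$ as in Appendix A.1 yields (7). $\square$
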